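# A Threshold at $n^3$ Constraints for Data-Independent QAP Relaxations as Tight as the Level-1 RLT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The level-1 reformulation-linearization technique (RLT) form of the quadratic assignment problem (QAP) has about $2n^3$ equations, of which Waddell and Adams showed exactly $3n^2-3n+2$ to be redundant. We determine how much further the number of constraints can fall when the variables may also be changed. We allow every linear relaxation that is at least as tight as the level-1 form, has a feasible region independent of the cost data, and has an objective that depends linearly on the data. Simple bounds on variables are not counted as constraints. With $O(n^4)$ variables, only $O(n^2)$ constraints can be saved, so the known reduction has the best possible order. For each fixed integer $q\ge1$, a formulation with $O(n^{q+3})$ variables attains $(1+1/q+o(1))n^3$ constraints, and no formulation with $o(n^{q+4})$ variables has a smaller leading coefficient. A threshold occurs at $n^3$: for each fixed $0<\alpha<1$, the fewest variables in a formulation with at most $\alpha n^3$ constraints is $n!/2^{\Theta(n)}$. Analogous results hold for reformulations of every fixed RLT level in its full lifted space.

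**Key Words:** quadratic assignment problem, RLT, extended formulation, column generation, linearizable

## 1 Introduction

Given $n$ facilities and $n$ sites, the quadratic assignment problem (QAP) is

$$\text{P: minimize}\Big\{\sum_{k,\ell}c_{k\ell}x_{k\ell}+\sum_{i,j}\sum_{k\ne i}\sum_{\ell\ne j}C_{ijk\ell}x_{ij}x_{k\ell}:\ \boldsymbol x\text{ is an }n\times n\text{ permutation matrix}\Big\}.$$

A standard lower bound for Problem P is the linear program of Adams and Johnson [2], which is the first level of the reformulation-linearization technique (RLT) [14]. Once symmetric products are identified, it has about $n^4/2$ nonnegative variables and $2n^2(n-1)+2n$ equations. The number of independent equations is the order of a simplex basis and of the normal equations of an interior point method. Moreover, variables can be generated as needed, whereas a column generation master problem carries all of its constraints.

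Several works have therefore sought to reduce the number of constraints. Redundant equations are identified in [3, 13], and the effect of deleting constraints is tested in [18]. The affine hull of the lifted assignments is studied in [10, 12]. Waddell and Adams [15] exhibit a maximal linearly independent set of $2(n-1)^3+n(n-1)$ valid equations. They use it to characterize the *linearizable* instances, whose objective agrees with an affine function on all assignments, and they propose omitting the remaining $3n^2-3n+2$ equations in computation. Their count is optimal in the RLT variables, but it says nothing about other variables. Indeed, one variable per assignment and a single constraint describe the entire convex hull.

The theory of extended formulations [17] does allow arbitrary variables. It gives lower bounds for linear programs having the strength of a Sherali–Adams level on the hypercube [5], and for relaxations of the QAP that enforce certain facets [4]. However, that theory counts inequalities, which in standard form means variables, and leaves equations free. We know of no earlier result determining how many equations are needed when many variables are permitted.

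The contribution of this paper is to determine this trade-off. We consider all linear relaxations of Problem P that are at least as tight as the level-1 form, have a data-independent feasible region, and have an objective that depends linearly on the data. Simple bounds are not counted as constraints. For fixed $\alpha$ and $n\to\infty$, we prove the following.

| At most $\alpha n^3$ constraints, where | Fewest possible variables |
|---|---|
| $\alpha>2$ | $\Theta(n^4)$ |
| $3/2<\alpha<2$ | $\Theta(n^5)$ |
| $1+\frac1q<\alpha<1+\frac1{q-1}$, for an integer $q\ge2$ | $\Theta(n^{q+3})$ |
| $0<\alpha<1$ | $n!/2^{\Theta(n)}$ |

Thus the number of constraints can be reduced by any fixed fraction below one half using polynomially many variables. Any fixed fraction above one half requires as many variables as there are assignments, up to a factor $2^{O(n)}$.

Our approach uses duality to associate a nonnegative vector in the RLT space with each variable of a formulation. If the formulation has few constraints, then these vectors give linear dependencies among the columns of the RLT matrix in a quotient space of large dimension. If it also has few variables, then the dependencies involve only part of an assignment. Exchange arguments on assignments show that the two properties conflict. The arguments apply to every fixed RLT level, and we present them in that generality.

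Section 2 defines the formulations and builds the quotient space. Section 3 gives two constructions. Section 4 proves the matching lower bounds and states the main result, Theorem 4.6. Section 5 concludes.

## 2 RLT Forms and Roadmap for Counting Constraints

Throughout, the level $r\ge1$ is fixed and $n$ is sufficiently large. Constants in asymptotic notation may depend on $r$ and on the fixed parameters $q,\alpha,\delta,\eta$, but not on $n$ or the formulation.

### 2.1 The Level-$r$ Form and Its Reformulations

A *cell* is a pair $(k,\ell)$ consisting of a facility and a site. A *matching* is a set of cells, no two of which share a facility or a site. Let $\mathcal M_t$ be the set of matchings of size $t$, so that the assignments are the members of $\mathcal M_n$. We write $E+b$ for $E\cup\{b\}$ only when $b\notin E$ and the union is a matching. Put

$$\mu_t=|\mathcal M_t|=\frac{[n(n-1)\cdots(n-t+1)]^2}{t!}\qquad\text{and}\qquad\rho=\frac{n^{2r+1}}{r!}.$$

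Then $n\mu_r\le\rho$, and $\rho=n^3$ when $r=1$.

The level-$r$ RLT polytope $Q_r$ has a variable $y_F\ge0$ for each matching $F$ with $1\le|F|\le r+1$. With $y_\emptyset=1$, its equations are, for all matchings $E$ with $|E|\le r$,

$$\sum_\ell y_{E+(k,\ell)}=y_E\qquad\text{for each facility }k\text{ unused by }E,\tag{1}$$

$$\sum_k y_{E+(k,\ell)}=y_E\qquad\text{for each site }\ell\text{ unused by }E.\tag{2}$$

For $r=1$ this is the continuous relaxation of the compact form RLT1$'$ of [15]. For $r=2$ it is the form of [1] with symmetric variables identified. An assignment $\pi$ gives the point $y^\pi\in Q_r$ with $y^\pi_F=1$ if $F\subseteq\pi$ and $y^\pi_F=0$ otherwise.

**Definition 2.1.** A *level-$r$ formulation with $M$ constraints and $N$ variables* consists of a polyhedron

$$Z=\{z\in\mathbb R^N:\ Gz=h,\ z^-\le z\le z^+\},$$

where $G$ has $M$ rows and the bounds may be infinite, and an affine map $\varphi$ such that

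$$\{y^\pi:\pi\in\mathcal M_n\}\subseteq\varphi(Z)\subseteq Q_r.$$

A bound is computed by minimizing the linearized objective at $\varphi(z)$ over $z\in Z$. The first inclusion makes the bound valid. The second says that it is at least the level-$r$ bound for all objectives of degree at most $r+1$. For $r=1$, these are the objectives of Problem P. An inequality other than a simple bound is represented by one constraint and one slack variable.

### 2.2 Roadmap for the Lower Bounds

Write the $2(n-r)\mu_r\le2\rho$ equations of (1) and (2) having $|E|=r$ as $Ay=0$. The duality step in the next lemma is that of Yannakakis [17]. The rank conclusion is what records the number of constraints.

**Lemma 2.2.** *For every level-$r$ formulation with $M$ constraints and $N$ variables, there is a set $\mathcal P$ of at most $N$ nonnegative vectors such that every $y^\pi$ is a nonnegative combination of $\mathcal P$, and $\dim\operatorname{span}\{Ap:p\in\mathcal P\}\le M$.*

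*Proof.* Substitute out the variables that are constant on $Z$. Each remaining finite bound is slack at some point of $Z$. Averaging gives a point at which all bounds are slack, so the affine hull of $Z$ is $\{z:Gz=h\}$.

Every coordinate of $\varphi$ has minimum $0$ on $Z$. Linear programming duality, applied to each coordinate, gives vectors $p^s,\bar p^s\ge0$ with

$$\varphi(z)=\sum_s(z_s-z_s^-)p^s+\sum_s(z_s^+-z_s)\bar p^s\qquad\text{whenever }Gz=h.\tag{3}$$

A term with an infinite bound is absent, and its vector is taken to be zero.

Suppose that $p^s_F>0$ and $\bar p^s_{F'}>0$. At most $2(n-1)!<n!$ assignments contain $F$ or $F'$, so some $\pi$ contains neither. By (3), a preimage $z\in Z$ of $y^\pi$ then has $z_s^-=z_s=z_s^+$, although $z_s$ is not constant. Hence one of $p^s,\bar p^s$ is zero. Replacing $z_s$ by $-z_s$ where necessary, we may assume that every $\bar p^s$ is zero.

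Let $\mathcal P$ consist of the vectors $p^s$, and let $\Pi$ be the matrix having them as columns. The first conclusion follows from (3). Since $A\varphi$ vanishes on $Z$, it vanishes on $\{z:Gz=h\}$. Thus $\ker G\subseteq\ker A\Pi$, and $\operatorname{rank}A\Pi\le M$. □

For $p\in\mathcal P$, let $T(p)$ be the union of all $F\in\mathcal M_{r+1}$ with $p_F>0$. An *incidence* is a pair $(\pi,F)$ with $\pi\in\mathcal M_n$, $F\in\mathcal M_{r+1}$ and $F\subseteq\pi$. We say that $p$ *covers* $(\pi,F)$ if $p_F>0$ and $T(p)\subseteq\pi$. Nonnegative combinations have no cancellation, so every incidence is covered by some $p\in\mathcal P$.

Let $L$ be the span of the vectors $Ap$, $p\in\mathcal P$, and of the $\mu_r$ columns of $A$ indexed by $\mathcal M_r$. Define

$$V=\mathbb R^{2(n-r)\mu_r}/L.$$

For $E\in\mathcal M_r$, let $f(E,k)$ and $g(E,\ell)$ be the images in $V$ of the unit vectors belonging to equations (1) and (2), respectively. The column of $A$ indexed by $F\in\mathcal M_{r+1}$ has image

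$$w(F)=\sum_{b=(k,\ell)\in F}\big[f(F\setminus\{b\},k)+g(F\setminus\{b\},\ell)\big].\tag{4}$$

The definition of $L$ gives

$$\sum_{F\in\mathcal M_{r+1}}p_F\,w(F)=0\qquad\forall\,p\in\mathcal P,\tag{5}$$

$$\sum_kf(E,k)+\sum_\ell g(E,\ell)=0\qquad\forall\,E\in\mathcal M_r.\tag{6}$$

Let $W$ be the span of the vectors $w(F)$. The next proof adapts the independence argument of [15, Lemma 3.1].

**Lemma 2.3.** $\dim V\ge\dim W\ge2\rho-M-O(n^{2r})$.

*Proof.* Let $A'$ consist of the columns of $A$ indexed by $\mathcal M_{r+1}$. Select the equations in which $E$ uses neither facility $n$ nor site $n$, and in which the fixed index $k$ or $\ell$ is less than $n$. There are $2\rho-O(n^{2r})$ of them. A selected equation (1) contains $y_{E+(k,n)}$, and a selected equation (2) contains $y_{E+(n,\ell)}$. In each case the variable occurs in no other selected equation. Hence $\operatorname{rank}A'\ge2\rho-O(n^{2r})$. Finally, $\dim W\ge\operatorname{rank}A'-\dim L$ and $\dim L\le M+\mu_r$. □

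To bound $M$ from below, it now suffices to bound $\dim W$ or $\dim V$ from above. Section 4 does so using (5) and (6).

## 3 Construction of Formulations with Fewer Constraints

Both constructions use partial assignments as variables, in the manner of Dantzig and Wolfe [6].

### 3.1 First Formulation: Polynomially Many Variables

We use the existence theorem for Steiner systems. Fix $q\ge1$. Suppose that $n'$ is sufficiently large and that $\binom{r+q-i}{r+1-i}$ divides $\binom{n'-i}{r+1-i}$ for $0\le i\le r$. Then an $n'$-set has a family of $(r+q)$-subsets, called *blocks*, such that each $(r+1)$-subset lies in exactly one block. This is trivial for $q=1$, and is due to Wilson [16] for $r=1$ and to Keevash [11] in general; see also [7]. The divisibility conditions hold whenever $n'\equiv r+q\pmod{(r+q)!}$.

**Theorem 3.1.** *For each fixed integer $q\ge1$, there is a level-$r$ formulation with at most $(1+1/q)\rho+O(n^{2r})$ constraints and $O(n^{2r+1+q})$ variables.*

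*Proof.* Take a Steiner system on $\{1,\dots,n'\}$ with $n\le n'\le n+O(1)$. Intersect its blocks with the facility set $\{1,\dots,n\}$, and discard those left with at most $r$ elements. There remain $O(n^{r+1})$ blocks. Every $r+1$ facilities lie in exactly one block, and every $r$ facilities lie in at most $(n'-r)/q$ blocks.

For a block $B$, let $\mathcal M(B)$ be the set of matchings whose facility set is $B$. Use a variable $z_\tau\ge0$ for every block $B$ and every $\tau\in\mathcal M(B)$. Retain the variables $y_E\ge0$ with $1\le|E|\le r$. This gives $O(n^{2r+1+q})$ variables. Complete the definition of $\varphi$ by setting $y_F=\sum_{\tau\supseteq F}z_\tau$ for $F\in\mathcal M_{r+1}$.

Impose all equations (2), the equations (1) having $|E|<r$, and

$$\sum_{\tau\in\mathcal M(B):\,\tau\supseteq E}z_\tau=y_E\tag{7}$$

for each $E\in\mathcal M_r$ and each block $B$ containing the facilities of $E$. The first two families have at most $\rho+O(n^{2r-1})$ members. Family (7) has at most $\mu_r(n'-r)/q\le\rho/q+O(n^{2r})$ members.

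Consider an omitted equation (1). If $B$ is the block containing $k$ and the facilities of $E$, then its left side is the left side of (7). It is therefore implied, so $\varphi(Z)\subseteq Q_r$. The point $y^\pi$ is obtained by setting each variable to $1$ if its matching lies in $\pi$, and to $0$ otherwise. □

For example, when $r=1$ and $q=2$, a Steiner triple system on the facilities gives $\frac32n^3+O(n^2)$ constraints and $O(n^5)$ variables.

### 3.2 Second Formulation: Few Constraints

**Theorem 3.2.** *For each fixed $\alpha>0$, there is a level-$r$ formulation with at most $\alpha\rho$ constraints and at most $n!/2^{\Omega(n)}$ variables.*

*Proof.* Choose $0<\delta<1$ with $2\delta+2r\delta^2<\alpha$. Let $n_0=\lfloor\delta n\rfloor$, and let $H$ be the set of cells $(k,\ell)$ with $k,\ell\le n_0$. Use a variable $z_\tau\ge0$ for each distinct matching of the form $\tau=\pi\setminus H$, where $\pi$ is an assignment. Retain $y_F\ge0$ as a variable if $F$ meets $H$. For every other nonempty $F$, set $y_F=\sum_{\tau\supseteq F}z_\tau$.

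Suppose that $E\in\mathcal M_r$ is disjoint from $H$. Equation (1) holds identically for $k>n_0$, because no cell of facility $k$ lies in $H$ and each $\tau$ has exactly one such cell. The same is true of (2) for $\ell>n_0$. Impose all the other equations (1) and (2). Their number is at most

$$2n_0\mu_r+2n\,n_0^2\,\mu_{r-1}+O(n^{2r-1})\le(2\delta+2r\delta^2)\rho+O(n^{2r-1})\le\alpha\rho.$$

Then $\varphi(Z)\subseteq Q_r$. The point $y^\pi$ is obtained by setting $z_{\pi\setminus H}=1$, setting the other $z_\tau$ to $0$, and giving the retained variables their values in $y^\pi$.

It remains to count the matchings $\tau$. Put $\xi=|\pi\cap H|$. Exactly $\xi!$ assignments share the matching $\pi\setminus H$. For a uniformly random $\pi$, the number of matchings $\tau$ is therefore $n!\,\mathbb E[1/\xi!]\le2\,n!\,\mathbb E[2^{-\xi}]$. Reveal the sites of facilities $1,\dots,\lfloor n_0/2\rfloor$ in turn. Each revealed cell lies in $H$ with conditional probability at least $n_0/(2n)$, so

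$$\mathbb E[2^{-\xi}]\le\Big(1-\frac{n_0}{4n}\Big)^{\lfloor n_0/2\rfloor}=2^{-\Omega(n)}.$$

There are only $O(n^{2r+2})$ other variables. □

## 4 Necessary and Sufficient Numbers of Variables

In Sections 4.1 and 4.2, we fix a level-$r$ formulation with $M$ constraints and $N$ variables and use the notation of Section 2.2.

### 4.1 Lower Bound for Polynomially Many Variables

We first show that, when there are few variables, most incidences are covered by vectors involving few cells.

**Lemma 4.1.** *Fix an integer $q\ge0$. Let $\theta$ be the fraction of incidences that are covered by no $p\in\mathcal P$ with $|T(p)|\le r+q$. Then $\theta=O(N/n^{2r+2+q})$.*

*Proof.* Each such incidence is covered by some $p$ with $t=|T(p)|\ge r+q+1$. This $p$ covers at most $(n-t)!\binom t{r+1}$ incidences, which is $O((n-r-q-1)!)$. To see this, bound the binomial coefficient by a constant when $t<2r+q+2$, and by $n^{r+1}$ otherwise. Now multiply by $N$ and divide by the total number $n!\binom n{r+1}$ of incidences. □

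**Theorem 4.2.** *For each fixed integer $q\ge1$, every level-$r$ formulation satisfies*

$$M\ge\Big(1+\frac1q\Big)\rho-O\Big(n^{2r}+\frac N{n^{q+1}}\Big).$$

*Proof.* Let $\sigma$ be a uniformly random assignment, and define

$$U_0=\operatorname{span}\{w(F):|F\setminus\sigma|\le r-1\},\qquad U_1=\operatorname{span}\{w(F):|F\setminus\sigma|\le r\}.$$

There are $O(n^{r+1+t})$ matchings $F\in\mathcal M_{r+1}$ with $|F\setminus\sigma|=t$, so $\dim U_0=O(n^{2r})$. The proof has three parts. The first finds dependencies supported close to $\sigma$, the second bounds $\dim U_1$, and the third compares $U_1$ with $W$.

**1.** A cell $a=(i,j)\notin\sigma$ conflicts with two cells $(i,\ell)$ and $(k,j)$ of $\sigma$. Put $\bar a=(k,\ell)$. Call a matching $D$ *generic* if it is disjoint from $\sigma$ and its cells conflict with $2|D|$ distinct cells of $\sigma$. For fixed $t$, there are $n(n-1)\cdots(n-2t+1)/t!=(1-O(1/n))\mu_t$ generic matchings of size $t$. For generic $D$, let $\sigma^D$ be the assignment obtained by replacing, for each $a\in D$, its two conflicting cells with $a$ and $\bar a$.

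Let $F\in\mathcal M_{r+1}$ and $D=F\setminus\sigma$. If $D$ is generic, then $F\subseteq\sigma^D$. Call $F$ *good* if $D$ is generic and $(\sigma^D,F)$ is covered by some $p$ with

$$|T(p)|\le r+q\qquad\text{and}\qquad T(p)\subseteq\sigma\cup D.\tag{8}$$

Fix $t\in\{r,r+1\}$. The pairs $(\sigma,F)$ for which $F\setminus\sigma$ is generic of size $t$ are in bijection with the tuples $(\pi,F,D,\iota)$ in which $(\pi,F)$ is an incidence, $D$ is a $t$-subset of $F$, and $\iota:D\to\pi\setminus F$ is injective. The bijection sets $\pi=\sigma^D$ and $\iota(a)=\bar a$. Its inverse exchanges the sites of $a$ and $\iota(a)$ for each $a\in D$.

In a uniformly random tuple, the incidence $(\pi,F)$ is uniform. With probability $1-\theta$ it has a cover $p$ with $|T(p)|\le r+q$, which we choose as a function of $(\pi,F)$ alone. Since $\iota$ is uniform, $\iota(D)$ meets $T(p)$ with probability $O(1/n)$. If it does not, then (8) holds.

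Let $\beta_1$ be the number of $F$ that have $|F\setminus\sigma|=r$ and are not good. Let $\beta_2$ be the fraction of $\mathcal M_{r+1}$ consisting of matchings that are disjoint from $\sigma$ and not good. At most $n\mu_r\le\rho$ matchings have $|F\setminus\sigma|=r$, and $O(n^{2r})$ of these have $F\setminus\sigma$ not generic. We conclude that

$$\mathbb E\beta_1\le\theta\rho+O(n^{2r}),\qquad\mathbb E\beta_2\le\theta+O(1/n).\tag{9}$$

**2.** Fix $\sigma$ and a matching $D\in\mathcal M_r$ disjoint from it. Consider the $n_D\le n$ vectors $w(D+b)$, $b\in\sigma$, modulo $U_0$. Suppose that $u_D$ of the matchings $D+b$ are good.

For a good $D+b$, apply (5) to the vector $p$ of (8). Every term whose matching does not contain $D$ lies in $U_0$. At most $q$ terms remain, and $w(D+b)$ is among them with a positive coefficient. Select such relations one at a time, always for a good $D+b$ that occurs in no previously selected relation. This produces at least $u_D/q$ linearly independent relations. Modulo $U_0$, the $n_D$ vectors thus span a space of dimension at most

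$$n_D-u_D/q\le(1-1/q)n+(n_D-u_D).$$

Summing over $D$ gives

$$\dim U_1\le(1-1/q)\rho+\beta_1+O(n^{2r}).\tag{10}$$

**3.** If $F$ is good and disjoint from $\sigma$, then (5) and (8) give $w(F)\in U_1$, because every other $(r+1)$-subset of $\sigma\cup F$ meets $\sigma$. So at most a fraction $\beta_2$ of all $F\in\mathcal M_{r+1}$ have $w(F)\notin U_1$.

Choose a column basis of $A'$. It has at most $2\rho$ members, and their images span $W$. Relabeling the facilities and the sites carries column bases to column bases and acts transitively on $\mathcal M_{r+1}$. By averaging, some relabeled basis has at most $2\rho\beta_2$ members whose images lie outside $U_1$. Hence

$$\dim W\le\dim U_1+2\rho\beta_2.\tag{11}$$

Combining (10) and (11), and taking expectations using (9), gives

$$\dim W\le(1-1/q)\rho+3\theta\rho+O(n^{2r}).$$

Lemma 4.1 gives $\theta\rho=O(N/n^{q+1})$, and Lemma 2.3 completes the proof. □

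### 4.2 Lower Bound below the Threshold

We next show that, when $M$ is below $\rho$ by a constant factor, many assignments require a vector $p$ involving nearly all of their cells. These assignments will be found in a sparse set of cells, apart from $r$ fixed cells.

A *completion* of $E\in\mathcal M_r$ is a matching $\sigma\in\mathcal M_{n-r}$ such that $E\cup\sigma$ is an assignment. To *switch* two cells $(k,\ell)$ and $(k',\ell')$ is to replace them with $(k,\ell')$ and $(k',\ell)$.

**Lemma 4.3.** *Fix $0<\delta<1$ and put $\kappa=\lceil1/\delta\rceil$. There is a set $S$ of at most $4\delta n^2$ cells with the following properties.*

*(i) Every $E\in\mathcal M_r$ has at least $(n-r)!/\kappa^n$ completions contained in $S$.*

*(ii) If $I$ and $J$ are disjoint subsets of an assignment and $|I||J|\ge n^{5/4}$, then at least $\delta^2|I||J|/2$ pairs in $I\times J$ switch to two cells of $S$.*

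*Proof.* Include each cell independently with probability $\delta$. For given $I$ and $J$, distinct pairs in $I\times J$ switch to disjoint pairs of cells. The count in (ii) is therefore binomial with mean $\delta^2|I||J|$. By the Chernoff bound, it is less than half its mean with probability at most $\exp(-\delta^2n^{5/4}/8)$. There are at most $3^nn!$ choices of $(I,J)$. With probability tending to $1$, then, (ii) holds and at most $\frac32\delta n^2$ cells are included.

Fix such a set, and add all cells with $|k-\ell|\le\delta n+r$. This preserves (ii) and leaves at most $4\delta n^2$ cells in total.

For (i), put $m=n-r$. List the facilities unused by $E$ in increasing order, and do the same for the sites. The $t$-th entry of either list lies between $t$ and $t+r$. Cut both lists into consecutive groups of sizes $m_1,\dots,m_\kappa\le\lceil m/\kappa\rceil$. All cells joining corresponding groups lie in $S$. They give $m_1!\cdots m_\kappa!\ge m!/\kappa^m$ completions. □

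**Lemma 4.4.** *Consider two partitions of an $m$-set whose largest classes omit $s$ and $s'$ elements, respectively. There are subsets $I$ and $J$ with $|I||J|\ge ss'/16$ such that no class of either partition meets both $I$ and $J$.*

*Proof.* Distribute the classes of the first partition between two sides, always adding the next class to the smaller side. The final sizes differ by at most $m-s$, so the sides $Y_1,Y_2$ each have at least $s/2$ elements. Similarly, the second partition gives sides $Y_1',Y_2'$ with at least $s'/2$ elements each. Label the sides so that $|Y_1\cap Y_1'|\ge m/4$.

If $|Y_2\cap Y_2'|\ge\min\{s,s'\}/4$, take $I=Y_1\cap Y_1'$ and $J=Y_2\cap Y_2'$. Otherwise, take $I=Y_2\cap Y_1'$ and $J=Y_1\cap Y_2'$, which have at least $s/4$ and $s'/4$ elements, respectively. □

**Theorem 4.5.** *For each fixed $0<\eta<1$, every level-$r$ formulation with $M\le(1-\eta)\rho$ has $N\ge n!/2^{O(n)}$.*

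*Proof.* Put $m=n-r$ and $\delta=\eta/(16r)$, and take $S$ from Lemma 4.3. The proof has four parts.

**1. Reduction to one matching $E$.** Let $U\subseteq V$ be spanned by all $f(E,k)$ and $g(E,\ell)$ for which $E$ meets $S$. Then

$$\dim U\le2n|S|\mu_{r-1}\le8r\delta\rho=\eta\rho/2.$$

By Lemma 2.3, $\dim(V/U)\ge(1+\eta/2)\rho-O(n^{2r})$. Let $V_E$ be the subspace of $V/U$ spanned by the images of the vectors $f(E,k)$ and $g(E,\ell)$. These $\mu_r\le\rho/n$ subspaces span $V/U$, so we may fix $E$ with

$$\dim V_E\ge(1+\eta/2)n-O(1).\tag{12}$$

Write $f_k$ and $g_\ell$ for the images of $f(E,k)$ and $g(E,\ell)$. Put $v(b)=f_k+g_\ell$ for $b=(k,\ell)$.

Let $\Sigma$ be the set of completions of $E$ contained in $S$. For $\sigma\in\Sigma$, define

$$W_\sigma=\operatorname{span}\{v(b):b\in\sigma\},\qquad\Lambda_\sigma=\Big\{\lambda\in\mathbb R^\sigma:\sum_{b\in\sigma}\lambda_bv(b)=0\Big\},$$

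and let $d(\sigma)=\dim\Lambda_\sigma=m-\dim W_\sigma$. By (6), the all-ones vector $\mathbf 1$ lies in $\Lambda_\sigma$, so $1\le d(\sigma)\le m$.

Consider $F\in\mathcal M_{r+1}$ with $F\subseteq E\cup\sigma$. If $F$ has at least two cells in $\sigma$, then every $r$-subset of $F$ meets $S$, and (4) gives $w(F)\in U$. Otherwise $F=E+b$ for some $b\in\sigma$, and $w(F)$ has image $v(b)$. Thus (5) gives

$$(p_{E+b})_{b\in\sigma}\in\Lambda_\sigma\qquad\text{whenever }p\in\mathcal P\text{ and }T(p)\subseteq E\cup\sigma.\tag{13}$$

**2. Completions that force a large set $T(p)$.** Partition $\sigma$ by placing $b$ and $b'$ in the same class when $\lambda_b=\lambda_{b'}$ for all $\lambda\in\Lambda_\sigma$. Let $s(\sigma)$ be the number of cells outside a largest class. There are at least $d(\sigma)$ classes, so $s(\sigma)\ge d(\sigma)-1$.

Call $\sigma$ *rigid* if $s(\sigma)\le\sqrt n$, and let $R$ be the number of rigid members of $\Sigma$. If $d(\sigma)=1$, then there is only one class and $\sigma$ is rigid.

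Given a rigid $\sigma$, choose $b$ in a largest class and a vector $p$ covering $(E\cup\sigma,E+b)$. By (13), $p_{E+b'}=p_{E+b}>0$ for all $b'$ in that class. Hence $|T(p)|\ge n-\sqrt n$. Such a set $T(p)$ lies in at most $\lfloor\sqrt n\rfloor!$ assignments, so

$$R\le N\,\lfloor\sqrt n\rfloor!.\tag{14}$$

**3. Switches that lower $d(\sigma)$.** Put $\gamma=\delta^2\eta/256$. We claim that every nonrigid $\sigma\in\Sigma$ admits at least $\gamma\,d(\sigma)\,m$ switches leading to some $\sigma'\in\Sigma$ with $d(\sigma')=d(\sigma)-1$.

Form a second partition of $\sigma$, placing $(k,\ell)$ and $(k',\ell')$ in the same class when $f_k-f_{k'}\in W_\sigma$. For $(k,\ell)\in\sigma$, we have $g_\ell\equiv-f_k$ modulo $W_\sigma$. Thus $V_E/W_\sigma$ is spanned by one vector per class. By (12), there are at least $\eta n/2-O(1)$ classes, so a largest class omits at least $\eta m/4$ cells.

Apply Lemma 4.4 to the two partitions. It gives $I,J\subseteq\sigma$ with $|I||J|\ge\eta\,s(\sigma)\,m/64$. This exceeds $n^{5/4}$, because $s(\sigma)>\sqrt n$. Also $s(\sigma)\ge\max\{1,d(\sigma)-1\}\ge d(\sigma)/2$. By Lemma 4.3(ii), at least $\gamma\,d(\sigma)\,m$ pairs in $I\times J$ switch into $S$.

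Let $b=(k,\ell)$ and $b'=(k',\ell')$ be such a pair, and let $\sigma'$ be the result of the switch. The cells lie in different classes of the first partition, so some $\lambda\in\Lambda_\sigma$ has $\lambda_b\ne\lambda_{b'}$. The relations $\lambda-\lambda_{b'}\mathbf 1$ and $\lambda-\lambda_b\mathbf 1$ express $v(b)$ and $v(b')$ in terms of the other $m-2$ vectors. Those vectors therefore span $W_\sigma$.

The cells also lie in different classes of the second partition. Hence

$$v(k,\ell')=v(b')+f_k-f_{k'}\notin W_\sigma,\qquad\text{while}\qquad v(k,\ell')+v(k',\ell)=v(b)+v(b')\in W_\sigma.$$

It follows that $\dim W_{\sigma'}=\dim W_\sigma+1$, which proves the claim.

**4. Counting.** Let $\nu_d$ be the number of $\sigma\in\Sigma$ with $d(\sigma)=d$, so that $\nu_1\le R$. If $\nu_d>2R$, then at least half of these completions are nonrigid. Each completion can be reached by at most $m^2/2$ switches. Counting the switches of part 3 from both ends gives

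$$\nu_{d-1}\ge\frac{\gamma d}m\,\nu_d\qquad\text{whenever }\nu_d>2R.\tag{15}$$

By Lemma 4.3(i), some $d_0$ has $\nu_{d_0}\ge m!/(m\kappa^n)$. Let $d_1$ be the largest index with $1\le d_1\le d_0$ and $\nu_{d_1}\le2R$. Apply (15) for $d_1<d\le d_0$. Every factor $\gamma d/m$ is at most $1$, and $m!\ge(m/e)^m$, so

$$2R\ge\nu_{d_1}\ge\nu_{d_0}\prod_{d=1}^m\frac{\gamma d}m\ge\frac{m!}{m\kappa^n}\Big(\frac\gamma e\Big)^m.$$

Since $m!\ge n!/n^r$ and $\lfloor\sqrt n\rfloor!=2^{o(n)}$, the theorem follows from (14). □

### 4.3 The Trade-off between Constraints and Variables

We can now state the main result. Its case $r=1$ is the table of Section 1.

**Theorem 4.6.** *Fix $r\ge1$ and $\alpha>0$. Let $N_r(n,\alpha)$ be the fewest variables in a level-$r$ formulation, in the sense of Definition 2.1, with at most $\alpha n^{2r+1}/r!$ constraints.*

*(a) If $q\ge1$ is an integer and $1+\frac1q<\alpha<1+\frac1{q-1}$, with no upper limit when $q=1$, then $N_r(n,\alpha)=\Theta(n^{2r+1+q})$.*

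*(b) If $\alpha<1$, then $N_r(n,\alpha)=n!/2^{\Theta(n)}$.*

*Proof.* The upper bound in (a) is Theorem 3.1. For $q\ge2$, Theorem 4.2 with $q-1$ in place of $q$ gives $N/n^q=\Omega(\rho)$, which is the lower bound. For $q=1$, use Lemma 4.1 with its parameter equal to $0$. No $p$ with $|T(p)|\le r$ covers an incidence, so $\theta=1$ and $N=\Omega(n^{2r+2})$. Part (b) combines Theorems 3.2 and 4.5. □

Taking $r=q=1$ in Theorem 4.2 shows how little the reduction of [15] can be improved without many more variables.

**Corollary 4.7.** *A level-1 formulation with $O(n^4)$ variables has at least $2n^3-O(n^2)$ constraints. One with $o(n^5)$ variables has at least $(2-o(1))n^3$ constraints.*

Three remarks are in order. First, the level-1 results can be stated in terms of linearizability. Suppose that $\varphi(Z)$ contains every $y^\pi$. Then $\varphi(Z)\subseteq Q_1$ if and only if the resulting bound is exact on all linearizable instances and nonnegative on all instances with nonnegative costs. The "only if" direction follows from [15, Theorem 4.1], by which every linear equation valid for all $y^\pi$ is implied by (1) and (2). For the converse, unit cost vectors give $y\ge0$. Each equation of (1) and (2), taken with either sign, supplies an objective that is constant on the assignments, and exactness on these objectives enforces the equation. Theorem 4.6 thus gives the size needed to solve every linearizable instance while preserving the trivial bound of zero.

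Second, the model requires a data-independent feasible region and an objective that depends linearly on the data. Some such restriction is needed, since otherwise one could solve the RLT form first and write its value into a trivial program. Linearizations whose constraints contain the costs, such as those compared with the level-1 form in [8, 9], are outside the model.

Third, Theorem 4.6 does not cover the boundary values of $\alpha$. At $\alpha=1+1/q$, monotonicity places $N_r(n,\alpha)$ between $\Omega(n^{2r+1+q})$ and $O(n^{2r+2+q})$. At $\alpha=1$, it shows that $N_r(n,1)$ grows faster than every polynomial, but does not determine its order.

## 5 Conclusions and Future Research

Among data-independent relaxations with linearly encoded objectives, the equation count of Waddell and Adams is asymptotically optimal until the number of variables reaches order $n^5$. Each further factor of $n$ in the number of variables lowers the best leading coefficient by one step in the sequence $2,\frac32,\frac43,\dots$. Any fixed coefficient below $1$ requires $n!/2^{O(n)}$ variables. These limits apply to every column generation master problem that fits Definition 2.1, however its columns are priced.

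Several questions remain. One is the growth of $N_1(n,1)$, and more generally the shape of the transition at $(1+o(1))n^3$ constraints. Another is the trade-off when $\varphi(Z)$ must equal $Q_1$. Our lower bounds apply in that case, but our constructions are only shown to project into $Q_1$. Finally, computation is needed to learn whether the smaller bases of the formulations in Theorem 3.1 compensate for their additional columns.
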